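# Sample Size Limits of the Wishart Occam Factor for Gaussian Variance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations Bayesian evidence needs to decide whether the covariance matrix of a $d$-variate Gaussian model with known mean is diagonal. We take $d$ large, confine the eigenvalues to a fixed interval, and separate the alternatives from the diagonal model by a small Kullback–Leibler divergence $\varepsilon$. The decision must stay reliable as more data arrive. Suppose the unrestricted model has a Wishart prior whose rate matrix has bounded condition number, and that no prior depends on the data or the sample size. We prove that order $d^2/\varepsilon$ observations are necessary, whatever the shape and overall scale of the Wishart prior, the prior odds, and the priors on the smaller models, conjugate or not. This is enough data to estimate the whole matrix, and $d$ times what an optimal test needs. Tuned matched conjugate priors attain the bound. With fixed matched hyperparameters, a scalar rate matrix and fixed $\varepsilon$, the evidence needs asymptotically $3/2$ times as many observations as BIC. Two modifications, both tuned to $\varepsilon$, reach the optimal order $d/\varepsilon$: a scale mixture of Wishart priors, and a closed-form empirical Bayesian evidence with a diagonal rate matrix.

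*Keywords:* Model selection, Bayes factor, conjugate prior, sample complexity, high-dimensional covariance

## 1 Introduction

A consistent model selection criterion eventually finds the right model, but consistency does not say how long this takes. Rougier and Priebe (2021) write the logarithm of the evidence, or marginal likelihood, exactly as a log-likelihood minus a penalty called flexibility. For a fixed regular model, flexibility differs from the BIC penalty (Schwarz, 1978) by a term that is bounded in the sample size $n$. When there are many parameters, this term can determine how much data the evidence needs.

Pisano, Naiman and Priebe (2021), hereafter PNP, study the evidence for observations $X_1,\dots,X_n\overset{iid}{\sim}N_d(0,\Sigma)$ under three structures for $\Sigma$: arbitrary (model $A$), diagonal (model $D$), and constant diagonal (model $C$). They place Wishart and gamma priors on the precision and match the hyperparameters across models. For fixed $d$, they show that the log-ratio of the evidences $E_A$ and $E_D$ falls logarithmically in $n$ when $D$ is true. When $A$ is true it grows like $nJ(\Sigma)/2$, where

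$$J(Y)=\sum_{j=1}^d\log Y_{jj}-\log|Y|$$

is the log Hadamard ratio. Their simulations with $d=5$ favor the evidence over BIC.

We determine how far better hyperparameters can improve this procedure when $d$ is large. Suppose we must detect every alternative with $J(\Sigma)/2\ge\varepsilon$, for small $\varepsilon$ and with the eigenvalues of $\Sigma$ in a fixed interval. Tuning the matched priors reduces the required sample size to order $d^2/\varepsilon$. Our main result is that no Wishart prior with a well-conditioned rate matrix does better, provided the priors are chosen without reference to $n$ or the data. This remains so if the matched priors on $C$ and $D$ are replaced by any others.

The natural benchmark is $d/\varepsilon$. Cai and Ma (2013) proved a lower bound of this order for all tests. Leung and Shao (2019) showed that the test of Schott (2005) attains it when $d/n$ is bounded. We show that evidence also attains it once the rate matrix is given a scale-invariant diagonal hyperprior, or is estimated by a diagonal matrix. PNP suggest the second device in their discussion, without analysis, as a possible remedy for over-selection of model $A$.

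The closest earlier work on Bayesian tests for large covariance matrices is that of Lee, Lin and Dunson (2021). They argue informally that Wishart Bayes factors are too sensitive to the scale matrix, and they develop maximum pairwise Bayes factors for sparse alternatives. Leday and Richardson (2019) note that pairwise Wishart Bayes factors are not scale invariant. Alvarez, Niemi and Simpson (2014) find by simulation that a badly scaled Wishart prior biases estimated correlations. On the other hand, Lee and Lee (2018) prove that this prior attains the optimal estimation rate $d^2/n$ in squared Frobenius norm when $d\le\sqrt n$.

For linear models of growing dimension, inconsistency of particular Bayes factors or of BIC is studied by Berger, Ghosh and Mukhopadhyay (2003), Moreno, Girón and Casella (2010), and Lockhart (2019). Wang, Pisano and Priebe (2023) analyze matched priors for growing random graphs. We know of no earlier lower bound for Wishart Bayes factors that is uniform over the shape, the scale and the prior on the smaller model.

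Section 2 states the lower bound and compares it with the performance of matched priors. Section 3 gives the two optimal criteria, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

### 1.1 Notation and Terminology

Let $S=\sum_iX_iX_i^\top$, let $s=(s_1,\dots,s_d)$ be its diagonal, and let $R_{ij}=S_{ij}/\sqrt{s_is_j}$. Put $q=d(d-1)/2$. The diagonal and off-diagonal parts of a matrix $Y$ are $\operatorname{dg}Y$ and $\operatorname{off}Y$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

As in PNP, priors are placed on the half-precision $\mathcal H=\frac12\Sigma^{-1}$. The Wishart law $W_d(\alpha,B)$, with shape $\alpha>(d-1)/2$ and positive definite rate $B$, has density proportional to $|\mathcal H|^{\alpha-(d+1)/2}e^{-\operatorname{tr}(B\mathcal H)}$. We write $b_j=B_{jj}$ and $N=n+2\alpha$. The evidence for model $A$ is then

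$$E_A=\pi^{-nd/2}\,\frac{|B|^\alpha\,\Gamma_d(N/2)}{|B+S|^{N/2}\,\Gamma_d(\alpha)}.\tag{1}$$

Under $D$ or $C$ we write $\mathcal H=\operatorname{diag}(\eta)$.

Fix $\kappa>1$ and $\delta\in(0,1)$. Let $\mathcal S$ be the set of covariance matrices with eigenvalues in $[\kappa^{-1},\kappa]$. Let $\mathcal S_0$ be its diagonal members, and let $\mathcal S_\varepsilon=\{\Sigma\in\mathcal S:J(\Sigma)\ge2\varepsilon\}$. The number $J(\Sigma)/2$ is the Kullback–Leibler divergence from $N_d(0,\Sigma)$ to model $D$. The *risk* of a selection rule is

$$r_n=\sup_{\Sigma\in\mathcal S_0}P_\Sigma(A\text{ is selected})+\sup_{\Sigma\in\mathcal S_\varepsilon}P_\Sigma(A\text{ is not selected}),$$

and its *sample complexity* is

$$n_*=\inf\{n_0:r_n\le\delta\text{ for all }n\ge n_0\}.$$

A coin toss has risk 1.

All theorems are asserted for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$. The constants $d_0$ and $\varepsilon_0$ depend only on $\kappa$, $\delta$ and, where it appears, the condition number bound $K$. The same is true of the generic positive constants $c$ and $M$, which may change from line to line. We write $x\asymp y$ for $cy\le x\le My$.

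## 2 Evidence With a Wishart Prior

### 2.1 A Lower Bound

**Theorem 2.1.** *Fix $K\ge1$. There is $\gamma=\gamma(\kappa,K)>0$ with the following property. Equip model $A$ with any prior $W_d(\alpha,B)$ such that $B$ has condition number at most $K$. Equip $D$ and $C$ with any priors that have finite evidence, and assign any prior probabilities to the three models. These choices may depend on $d,\varepsilon,\kappa,\delta$, but not on $n$ or the data. Then the rule that selects the model of highest posterior probability satisfies*

$$\max_{n_1\le n\le2n_1}r_n>\delta,\qquad n_1=\lceil\gamma d^2/\varepsilon\rceil.$$

*In particular, $n_*>\gamma d^2/\varepsilon$.*

The theorem covers $B=\beta I$ for every $\beta>0$, which is the form PNP use to generate their simulations. It also covers every multiple of a matrix in $\mathcal S$. The constant $\kappa$ may be arbitrarily close to 1, so knowing each variance to within one percent does not change the order. The constant $\delta$ may also be close to 1, so at some sample size of order $d^2/\varepsilon$ the rule is barely better than a coin toss. Giving $C$ probability zero yields the two-model test of $A$ against $D$ with an arbitrary critical value.

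The proof cannot compute the Bayes factor, because its denominator is arbitrary. It shows instead that small risk forces the log-evidence of the smaller model to track the typical value of $\log E_A$ throughout a region of values of $(n,s)$. An evidence is a Laplace transform in $s$, so this tracking forces the posterior of $\eta$ to concentrate near a known point $\omega$. We then append observations whose empirical variances are $1/(2\omega_j)$. A diagonal model concentrated near $\omega$ predicts them with little loss. The Wishart model keeps paying for $q$ correlations, and so the two log-evidences must separate.

*Remark.* The theorem needs more than one sample size. Take $B=I$, and give the $\eta_j$ independent gamma priors with the same shape $\alpha$ and rate 1. The Bayes factor is then an increasing function of $J(I+S)$, and the prior odds can place the cutoff anywhere at one prescribed $n$. By Lemma 1 in the Appendix, a suitable cutoff makes $r_{n_1}\to0$. Theorem 2.1 says that any such calibration fails by the time the sample has doubled.

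### 2.2 Matched Hyperparameters

From here on we compare $A$ with $D$ at equal prior odds. The matching rule of PNP gives both models the same prior sample size $m>0$. Thus $\alpha=(m+d+1)/2$, and under $D$ the $\eta_j$ are independent gamma variables with shape $m/2+1$ and rates $b_j$. Dividing (1) by the product of its one-dimensional analogues gives

$$\log\frac{E_A}{E_D}=\frac N2J(B+S)-\alpha J(B)-\frac{d-1}2\sum_{j=1}^d\log\Big(1+\frac{s_j}{b_j}\Big)+G_n,\tag{2}$$

where the gamma functions contribute

$$G_n=\sum_{j=0}^{d-1}\int_0^{j/2}\!\!\int_{m/2+1}^{(n+m)/2+1}(\log\Gamma)''(x+z)\,dx\,dz .$$

**Theorem 2.2.** *(a) The matched priors with $m=d^2/\varepsilon$ and $B=mI$ have $n_*\le Md^2/\varepsilon$.*

*(b) Hold $m$, $\beta$ and $\varepsilon$ fixed, take $B=\beta I$, and let $d\to\infty$. Then the matched evidence and the maximum likelihood BIC satisfy*

$$n_*^{\rm evidence}=(3+o(1))\frac{d^2\log d}{4\varepsilon},\qquad n_*^{\rm BIC}=(2+o(1))\frac{d^2\log d}{4\varepsilon}.$$

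Part (a) shows that Theorem 2.1 has the right order. Together with part (b), it shows that tuning gains a factor of order $\log d$ and no more.

In part (b) the evidence imposes the penalty $\frac q2\log(nd)+O(d^2)$, whereas BIC imposes $\frac q2\log n$. The difference comes from the normalizing constant of the Wishart prior. This constant belongs to the $O_p(1)$ term in PNP's expansion of flexibility, but it is of order $d^2\log d$.

## 3 Evidence With an Estimated or Random Rate Matrix

### 3.1 Empirical Bayesian Hyperparameterization

PNP estimate the rate matrix by $\hat B=mS/n$ and the gamma rates by its diagonal. Deleting the off-diagonal entries gives $\hat B_0=m\operatorname{dg}(S)/n$. Define

$$J_R(w)=-\log|I+w(R-I)|,\qquad p_n=q\log(1+n/m)-G_n.$$

By (2), the two estimates give

$$\log\frac{E_A}{E_D}=\begin{cases}\dfrac n2J(S)-p_n,&\text{using }\hat B,\\[2mm]\dfrac N2J_R\Big(\dfrac n{n+m}\Big)-p_n,&\text{using }\hat B_0.\end{cases}\tag{3}$$

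Both criteria are scale invariant and have the same penalty. Their best sample complexities nevertheless differ by a factor of order at least $d$.

**Theorem 3.1.** *(a) With $\hat B$, every choice of $m$ that does not depend on $n$ or the data has $n_*>d^2/(100\varepsilon)$.*

*(b) There is $L=L(\kappa)$ such that $\hat B_0$ with $m=\lceil Ld^2/\varepsilon\rceil$ has $n_*\le Md/\varepsilon$.*

### 3.2 A Scale Mixture

The optimal order is also available without data-dependent priors. Give model $D$ the scale-invariant prior $\prod_jd\eta_j/\eta_j$. Under model $A$, give $\eta$ the same prior and set

$$\mathcal H=\operatorname{diag}(\eta)^{1/2}\,W\operatorname{diag}(\eta)^{1/2},\qquad W\sim W_d(\alpha,\alpha I),\qquad\alpha=\frac{m+d+1}2.\tag{4}$$

This is a version of the scaled inverse Wishart prior of O'Malley and Zaslavsky (2008); see also Barnard, McCulloch and Meng (2000) and Huang and Wand (2013). The use of one Haar prior for the nuisance parameters of both models follows Berger, Pericchi and Varshavsky (1998).

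**Theorem 3.2.** *With $m$ as in Theorem 3.1(b), the evidence based on (4) has $n_*\le Md/\varepsilon$. Every selection rule has $n_*\ge cd/\varepsilon$.*

The last assertion is essentially due to Cai and Ma (2013). We include its short proof for our parameter class.

## 4 Discussion

The sample covariance has squared Frobenius error of order $d^2/n$ on $\mathcal S$. Theorem 2.1 therefore says that a well-conditioned Wishart prior needs as much data to detect correlation reliably as one would need to estimate it. No rule for transferring this prior to the smaller models can help. The prior on the full model has to change, and Section 3 gives two changes that suffice. Both leave the variances free and shrink the correlations strongly.

The results have several limits. We have not determined the best order when the condition number of $B$ is unbounded. The optimal criteria are tuned to $\varepsilon$, as the priors in the lower bound are allowed to be. The upper bounds concern $A$ against $D$ and do not address the choice between $D$ and $C$. Finally, our risk is a worst case for large $d$, so Theorem 2.2(b) does not conflict with PNP's simulations, which average over the prior at $d=5$.

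## Appendix

### Preliminary Lemmata

Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to 1. The estimates hold along arbitrary admissible sequences of the other parameters, and are therefore uniform in them. For $n\ge d$ and $\Sigma\in\mathcal S$ we use the standard bounds $\mathbb E\|S\|^2\le Mn^2$ and, with high probability, $\|S-n\Sigma\|\le M\sqrt{nd}$ (Vershynin, 2018, Theorem 4.6.1). Chi-square tail bounds also give $s_j\asymp n$ for all $j$ with high probability.

Put $\varphi(z)=z-\log(1+z)$. The eigenvalues $z_i$ of $(\operatorname{dg}Y)^{-1/2}(\operatorname{off}Y)(\operatorname{dg}Y)^{-1/2}$ sum to zero, so $J(Y)=\sum_i\varphi(z_i)$. Also,

$$\nabla J(Y)=(\operatorname{dg}Y)^{-1}-Y^{-1}=(\operatorname{dg}Y)^{-1}(\operatorname{off}Y)Y^{-1}.$$

Hence, if all eigenvalues of $Y$ are $\asymp\lambda$,

$$J(Y)\asymp\lambda^{-2}\|\operatorname{off}Y\|_F^2,\qquad\|\nabla J(Y)\|_F\le M\lambda^{-1}\sqrt{J(Y)}.\tag{5}$$

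For a fixed diagonal, $J$ is convex in $\operatorname{off}Y$.

**Lemma 1.** *Let $n/d\to\infty$, $\Sigma\in\mathcal S$, and $bI\preceq B\preceq KbI$ with $b\ge0$. Put $u=n/(n+b)$, $Y=B+n\Sigma$ and $a_\Sigma=n\operatorname{tr}(Y^{-1}\Sigma)$. Then*

$$J(B+S)=J(Y)+\frac{a_\Sigma^2}{2n}+O_p\Big(u\sqrt{J(Y)/n}\Big)+o_p(u^2d^2/n).$$

*Proof.* The eigenvalues of $Y$ are $\asymp n/u$. Let $T=S-n\Sigma$ and $Z=Y^{-1/2}TY^{-1/2}$. Then

$$J(Y+T)-J(Y)=\operatorname{tr}(\nabla J(Y)T)-\sum_j\varphi(T_{jj}/Y_{jj})+\operatorname{tr}\varphi(Z).$$

The first term has mean zero and variance $2n\operatorname{tr}[(\nabla J(Y)\Sigma)^2]\le Mu^2J(Y)/n$, by (5). Both $\max_j|T_{jj}/Y_{jj}|$ and $\|Z\|$ are $o_p(1)$. The second term is therefore $O_p(u^2d/n)$, and the third is $(\frac12+o_p(1))\|Z\|_F^2$.

Let $\mu_i\asymp u$ be the eigenvalues of $n\Sigma^{1/2}Y^{-1}\Sigma^{1/2}$, which sum to $a_\Sigma$. By rotation invariance, $\|Z\|_F^2$ has the law of $\sum_{i,j}\mu_i\mu_j\xi_{ij}^2$, where $I+\xi$ is the sample covariance of $n$ standard Gaussian vectors. Its mean is $(a_\Sigma^2+\sum_i\mu_i^2)/n$. Each summand has variance $O(u^4/n^2)$, and summands with disjoint indices are independent. The total variance is thus $O(u^4d^3/n^2)$, and Chebyshev's inequality completes the proof. ∎

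The next lemma shows that the sample variances reveal little about weak correlation, however large the sample is.

**Lemma 2.** *For every $n$, the laws of $s$ under $\Sigma$ and under $\operatorname{dg}\Sigma$ are within total variation distance $J(\Sigma)$.*

*Proof.* Let $\rho_j$ be the multiple correlation of coordinate $j$ with the preceding coordinates, so that $J(\Sigma)=-\sum_j\log(1-\rho_j^2)$. The second law is the product of the marginals of the first. Their Kullback–Leibler divergence is therefore the sum over $j$ of the mutual information between $s_j$ and $(s_1,\dots,s_{j-1})$.

The $j$th term vanishes if $\rho_j=0$. Otherwise let $y\in\mathbb R^n$ be the standardized population linear predictor of data column $j$ from the preceding columns. Given those columns, the law of $s_j$ depends only on $\|y\|^2$. The $j$th term is thus at most the mutual information between $s_j/\Sigma_{jj}$ and $\|y\|^2$.

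These are the squared norms of two standard Gaussian vectors with coordinatewise correlation $\rho_j$. By Kibble (1941), their joint density relative to the product of the marginals is $\sum_{k\ge0}\rho_j^{2k}\,\ell_k\otimes\ell_k$, where the $\ell_k$ are the orthonormal polynomials of the $\chi_n^2$ law. Its second moment is $(1-\rho_j^4)^{-1}$. By Jensen's inequality, the mutual information is at most

$$-\log(1-\rho_j^4)\le\log^2(1-\rho_j^2).$$

The sum is at most $J(\Sigma)^2$, and Pinsker's inequality gives the claim. ∎

The last lemma is a rough form of the power analysis of Leung and Shao (2019). It is used only for the upper bounds in Section 3.

**Lemma 3.** *Let $V=n\|R-I\|_F^2$ and $n\ge d\ge d_0$. There is $c_0=c_0(\kappa)>0$, and for each $\delta'>0$ there is $M_0=M_0(\kappa,\delta')$, such that each of the following holds with probability at least $1-\delta'$:*

$$V\le2q+M_0d\quad(\Sigma\in\mathcal S_0),\qquad V\ge2q+c_0nJ(\Sigma)-M_0d\quad(\Sigma\in\mathcal S).$$

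*Proof.* For a pair of coordinates with population correlation $\rho$, we have (Muirhead, 1982, Section 5.1)

$$\mathbb ER_{ij}^2=1-\frac{n-1}n(1-\rho^2)\,{}_2F_1(1,1;\tfrac n2+1;\rho^2).$$

All coefficients of the series after the first are at most $2/(n+2)$. Hence $\mathbb ER_{ij}^2\ge\frac1n+\frac{n-1}{n+2}\rho^2$, with equality at $\rho=0$. By (5), $\mathbb EV\ge2q+2c_0nJ(\Sigma)$, and $\mathbb EV=2q$ on $\mathcal S_0$.

The matrix $R$ is the Gram matrix of the normalized data columns. As a function of the data, $\|R-I\|_F$ therefore has squared gradient norm at most

$$\frac{4\|R\|}{\min_js_j}\le\frac{4\|S\|}{\min_js_j^2}.$$

Splitting on the event $\min_js_j\ge n/(2\kappa)$ gives

$$\mathbb E\max_js_j^{-4}\le(2\kappa/n)^4+d\kappa^4\big[\mathbb E(\chi^2_n)^{-8}\,P(\chi_n^2<n/2)\big]^{1/2}\le Mn^{-4}.$$

The Cauchy–Schwarz and Gaussian Poincaré inequalities now yield $\operatorname{Var}\sqrt V\le M$. Thus $|\sqrt V-\sqrt{\mathbb EV}|\le M'$ with probability at least $1-\delta'$, for some $M'=M'(\kappa,\delta')$. Both claims follow on squaring, since

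$$2M'\sqrt{2q+2c_0nJ(\Sigma)}\le2M'd+c_0nJ(\Sigma)+2M'^2.\qquad∎$$

### Proof of Theorem 2.1

Fix small $\gamma$ and $\varepsilon_0$, with $\varepsilon_0\le(1-\delta)/10$. Suppose that along a sequence $d\to\infty$ there are $\varepsilon\le\varepsilon_0$ and admissible priors with $r_n\le\delta$ for every integer $n\in[n_1,2n_1]$. We derive a contradiction. In this proof $c$ and $M$ depend only on $\kappa$ and $K$, while the $o(\cdot)$ terms may also depend on $\gamma$ and $\delta$.

Let $b$ be the smallest eigenvalue of $B$, and put

$$N_1=n_1+2\alpha,\qquad u=\frac{n_1}{n_1+b},\qquad t=\frac{n_1}{N_1},\qquad\tau=N_1u^2\varepsilon,\qquad Q=\frac{u^2d^2}t.$$

Here $\tau$ measures the effect of the weakest alternatives on $\log E_A$, and $Q$ measures the effect of sampling noise. We have $\tau/Q=n_1\varepsilon/d^2\to\gamma$, so any $o(Q)$ term is $o(\tau)$.

By (1), the rule compares

$$\Lambda_n=\log\Gamma_d(N/2)-\frac N2\sum_j\log(b_j+s_j)+\frac N2J(B+S)$$

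with

$$f_n(s)=\max_{\mu\in\{\mu_C,\mu_D\}}\log\int\prod_j\eta_j^{n/2}\,e^{-\langle\eta,s\rangle}\,\mu(d\eta).$$

The measures $\mu_C$ and $\mu_D$ are the two priors, multiplied by constants that absorb the prior odds and $\Gamma_d(\alpha)/|B|^\alpha$. They do not depend on $n$. We may assume that $f_n$ is finite, since a rule with constant output has risk 1. The function $f_n$ is convex. Model $A$ is selected only if $\Lambda_n\ge f_n(s)$, and it is rejected only if $\Lambda_n\le f_n(s)$.

**Step 1: the rate matrix is nearly diagonal.** We claim that eventually

$$\|\operatorname{off}B\|_F<3n_1\sqrt\varepsilon.\tag{6}$$

Otherwise, pass to a subsequence on which (6) fails and take $n=n_1$. Put

$$\theta=\frac{3n\sqrt\varepsilon}{\|\operatorname{off}B\|_F}\le1,\qquad\Sigma_1=I-\frac\theta n\operatorname{off}B.$$

Since $\|\Sigma_1-I\|_F=3\sqrt\varepsilon$, for small $\varepsilon_0$ we have $\Sigma_1\in\mathcal S_\varepsilon$ and $J(\Sigma_1)\le5\varepsilon$.

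The matrices $Y_0=B+nI$ and $Y_1=B+n\Sigma_1$ have the same diagonal, and $\operatorname{off}Y_1=(1-\theta)\operatorname{off}Y_0$. By (5), $J(Y_0)\asymp u^2\varepsilon/\theta^2$. By convexity,

$$J(Y_0)-J(Y_1)\ge\theta J(Y_0)\ge cu^2\varepsilon/\theta.$$

Both error terms in Lemma 1 are negligible against this gap, because $n\varepsilon\sim\gamma d^2$. The identity $a_\Sigma=d-\operatorname{tr}(BY^{-1})$ gives

$$|a_{\Sigma_1}-a_I|=|\operatorname{tr}(BY_0^{-1}(Y_1-Y_0)Y_1^{-1})|\le Mu\sqrt{d\varepsilon},$$

so the change in $a_\Sigma^2/(2n)$ is negligible too.

There is therefore a deterministic $z$ such that, with high probability, $J(B+S)>z$ under $I$ and $J(B+S)<z$ under $\Sigma_1$. The rule compares $J(B+S)$ with some function $g(s)$. By Lemma 2,

$$\begin{aligned}P_I(A\text{ rejected})&\le P_I(g(s)>z)+o(1)\\&\le P_{\Sigma_1}(g(s)>z)+5\varepsilon+o(1)\\&\le P_{\Sigma_1}(A\text{ rejected})+5\varepsilon+o(1).\end{aligned}$$

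Thus $r_n\ge1-5\varepsilon_0-o(1)>\delta$, a contradiction. This proves (6).

**Step 2: small risk determines $f_n$.** Define

$$a(s)=\sum_j\frac{s_j}{b_j+s_j},\qquad F_n(s)=\log\Gamma_d(N/2)-\frac N2\sum_j\log(b_j+s_j)+\frac{Na(s)^2}{4n}.$$

We claim that, for all integers $n\in[n_1,2n_1]$,

$$|f_n(x)-F_n(x)|\le M\tau\qquad\text{whenever }x/n\in[\kappa^{-1/4},\kappa^{1/4}]^d.\tag{7}$$

On the larger box $x/n\in[\kappa^{-1},\kappa]^d$, direct differentiation and $d\le n$ give

$$a\asymp ud,\qquad\|\nabla a\|\le Mu\sqrt d/n,\qquad\|\nabla^2F_n\|\le MNu^2/n^2.\tag{8}$$

Take $v\in[\kappa^{-1/2},\kappa^{1/2}]^d$ and $\Sigma_0=\operatorname{diag}(v)$. Obtain $\Sigma_1$ from $\Sigma_0$ by giving the first two coordinates correlation $\sqrt{2\varepsilon}$. For small $\varepsilon_0$, we have $\Sigma_1\in\mathcal S_\varepsilon$ and $J(\Sigma_1)\le3\varepsilon$.

For $\Sigma$ equal to either matrix, (5) and (6) show that $Y=B+n\Sigma$ has $J(Y)\le Mu^2\varepsilon$. They also give

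$$a_\Sigma=a(nv)-n\operatorname{tr}(\nabla J(Y)\Sigma)=a(nv)+o(ud).$$

Since $\mathbb E\|s-nv\|^2\le Mnd$, (8) gives $a(s)=a(nv)+o_p(ud)$. Lemma 1 now shows that $|\Lambda_n-F_n(s)|\le M\tau$ with high probability under both matrices. Consequently

$$\begin{aligned}P_{\Sigma_0}\big(f_n(s)\ge F_n(s)-M\tau\big)&\ge P_{\Sigma_0}(A\text{ rejected})-o(1),\\P_{\Sigma_1}\big(f_n(s)\le F_n(s)+M\tau\big)&\ge P_{\Sigma_1}(A\text{ selected})-o(1).\end{aligned}$$

Call a point *good* if it satisfies both inequalities on $f_n$. By Lemma 2, $s$ is good with $\Sigma_0$-probability at least $1-\delta-3\varepsilon-o(1)\ge(1-\delta)/2$. By Markov's inequality, every $nv$ is within distance $\varrho$ of a good point, where $\varrho$ is $\sqrt{nd}$ times a constant depending on $\kappa$ and $\delta$. Note that $\varrho=o(n)$. By (8), $F_n$ is affine up to an error $O(Q/d)=o(\tau)$ on each ball of radius $3\varrho$ used below.

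Let $x/n\in[\kappa^{-1/3},\kappa^{1/3}]^d$. For each unit vector $e$, there is a good point $x'$ within $\varrho$ of $x+2\varrho e$, and it satisfies $\langle x'-x,e\rangle>0$. By the separating hyperplane theorem, $x$ is a convex combination of good points within $3\varrho$ of $x$. Convexity of $f_n$ gives $f_n(x)\le F_n(x)+M\tau$.

If $x$ lies in the smaller box of (7), choose a good $x'$ within $\varrho$ of it. Applying the upper bound at $2x'-x$ gives

$$f_n(x)\ge2f_n(x')-f_n(2x'-x)\ge F_n(x)-M\tau.$$

This proves (7).

**Step 3: the posterior of the smaller model concentrates.** From now on $n=n_1$ and $N=N_1$. We choose $x=nv\mathbf 1$, with the scalar $v\in\{1,\kappa^{1/8}\}$, so that $\bar a=a(x)/d$ satisfies

$$t\bar a^2+(\bar a-t)^2\ge c(u+t)^2.\tag{9}$$

If $u\ge1/2$, either value works, because the left side is at least $\min(\bar a^3/2,\bar a^2/4)\ge c$. If $u<1/2$, then $b>n$, and the two values of $\bar a$ differ by at least $cu$. One of them has $|\bar a-t|\ge cu$. For that value $t\le\bar a+|\bar a-t|\le M|\bar a-t|$, which gives (9).

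Let $\mu$ attain the maximum in $f_n(x)$. Let $\mathbb E_*$ and $P_*$ refer to the probability measure proportional to $\prod_j\eta_j^{n/2}e^{-\langle\eta,x\rangle}\mu(d\eta)$. Put

$$\omega_j=\frac N{2(b_j+x_j)}\asymp\frac{Nu}n,\qquad y_j=\frac{\eta_j}{\omega_j}-1.$$

For an integer $\Delta\ge0$ and a displacement $h$ with $h_j=\lambda_j/\omega_j$, retaining only $\mu$ in the maximum gives

$$\begin{aligned}f_{n+\Delta}(x+h)-f_n(x)\ge{}&\frac\Delta2\sum_j\log\omega_j-\sum_j\lambda_j\\&+\log\mathbb E_*\exp\Big\{\frac\Delta2\sum_j\log(1+y_j)-\langle\lambda,y\rangle\Big\}.\end{aligned}\tag{10}$$

First take $\Delta=0$ and $\|\lambda\|=\ell:=\sqrt{N\tau}=Nu\sqrt\varepsilon$. Then $\|h\|\le Mn\sqrt\varepsilon$, so (7) applies at $x+h$ when $\varepsilon_0$ is small. By (8), the last term of $F_n$ changes by $O(Q/\sqrt d)$. Therefore

$$F_n(x+h)-F_n(x)=-\frac N2\sum_j\log\Big(1+\frac{2\lambda_j}N\Big)+o(\tau)\le-\sum_j\lambda_j+M\tau.$$

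Combining this with (7) and (10), we obtain

$$\mathbb E_*e^{-\langle\lambda,y\rangle}\le e^{M\tau}\qquad\text{whenever }\|\lambda\|=\ell.\tag{11}$$

Let $\Omega(z)=\mathbb E\cosh(z\zeta)$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^d$. This spherical average satisfies $\Omega=\Omega''+(d-1)\Omega'/z$. The inequality $w\cosh w\le(1+w)\sinh w$ for $w\ge0$ gives $\Omega''\le(1+1/z)\Omega'$. Hence $\Omega'/\Omega\ge z/(z+d)$, and

$$\log\Omega(z)\ge\frac{z^2}{2(z+d)}.$$

Averaging (11) over the sphere gives $\mathbb E_*\Omega(\ell\|y\|)\le e^{M\tau}$. Put $\sigma^2=\mathbb E_*\|y\|^2$. The function $\Omega(\sqrt{\,\cdot\,})$ has nonnegative Taylor coefficients, so it is convex and $\log\Omega(\ell\sigma)\le M\tau$. It follows that $\ell^2\sigma^2\le M(d\tau+\tau^2)$. Jensen's inequality applied directly to (11) also bounds the mean. In summary,

$$\sigma^2\le M\frac{d+\tau}N,\qquad\|\mathbb E_*y\|\le\frac{M\tau}\ell\le Mu.\tag{12}$$

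Since $\tau/N\le\varepsilon_0$, we may assume $\sigma^2\le1/8$. The event $\mathcal G=\{\|y\|\le1/2\}$ then has $P_*(\mathcal G)\ge1-4\sigma^2\ge1/2$, so $\log P_*(\mathcal G)\ge-8\sigma^2$. On $\mathcal G$ we have $\sum_j\varphi(y_j)\le\|y\|^2$.

**Step 4: the two evidences separate.** Put $\Delta=\lfloor c_1\min(n,Nu)\rfloor$ and $h_j=\Delta/(2\omega_j)$. Then $h_j\le Mc_1n$. We can therefore choose $c_1=c_1(\kappa,K)\in(0,1)$ so that (7) applies at $(n+\Delta,x+h)$.

*Case $\Delta\ge1$.* In (10) we have $\lambda_j=\Delta/2$, and the exponent equals $-\frac\Delta2\sum_j\varphi(y_j)$. Restrict the expectation to $\mathcal G$ and apply Jensen's inequality conditionally. This gives

$$f_{n+\Delta}(x+h)-f_n(x)\ge\frac\Delta2\sum_j(\log\omega_j-1)-9\Delta\sigma^2.\tag{13}$$

Now follow $F$ along the same segment. For real $z\in[0,\Delta]$ put

$$n_z=n+z,\qquad N_z=N+z,\qquad x_j(z)=x_j+\frac z{2\omega_j},\qquad a_z=a(x(z)).$$

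Then $b_j+x_j(z)=N_z/(2\omega_j)$, and the derivative of $a_z$ is $(d-a_z)/N_z\ge0$. In particular, $N_za_z-n_zd$ is constant and equals $Nd(\bar a-t)$. Since $(\log\Gamma)'\le\log$,

$$\frac{\partial}{\partial z}\log\Gamma_d(N_z/2)\le\frac12\sum_{j=0}^{d-1}\log\frac{N_z-j}2\le\frac d2\log\frac{N_z}2-\frac{d(d-1)}{4N_z}.$$

Differentiating the other two terms of $F$ and completing the square, we find

$$\begin{aligned}\frac{\partial}{\partial z}F_{n_z}(x(z))-\frac12\sum_j(\log\omega_j-1)&\le-\frac{d(d-1)}{4N_z}-\frac{a_z^2}{4n_z}-\frac{N_za_z^2}{4n_z^2}+\frac{a_zd}{2n_z}\\&=\frac d{4N_z}-\frac{a_z^2}{4n_z}-\frac{(N_za_z-n_zd)^2}{4n_z^2N_z}\\&\le\frac d{4N}-\frac{d^2}{32nt}\big[t\bar a^2+(\bar a-t)^2\big].\end{aligned}$$

The last line uses $n_z\le2n$, $N_z\le2N$ and $a_z\ge d\bar a$.

Integrate over $[0,\Delta]$ and compare with (13), using (7), (9) and (12). Since $\Delta\le N$, we get

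$$\frac{\Delta d^2(u+t)^2}{nt}\le M\tau+\frac{M\Delta d}N.$$

The left side is at least $\Delta d^2/N$, so the last term can be absorbed for large $d$. Moreover, $\Delta\ge\frac{c_1}2n\min(1,u/t)$ and $\min(1,u/t)(u+t)^2\ge u^2$. Hence $Q\le M\tau$, with $M$ depending only on $\kappa$ and $K$. This contradicts $\tau/Q\to\gamma$ once $\gamma<1/M$.

*Case $\Delta=0$.* Here $Nu<1/c_1$ for large $d$. Thus $\tau\le M/N$, and (12) gives $\sigma^2\le Md/N$ and $\|\mathbb E_*y\|\le M/N$. It follows that

$$\Big|\mathbb E_*\Big[\mathbf 1_{\mathcal G}\sum_jy_j\Big]\Big|\le\sqrt d\,\big(\|\mathbb E_*y\|+2\sigma^2\big)\le\frac{Md^{3/2}}N.$$

Apply (10) with one additional observation and $h=0$, again restricting to $\mathcal G$. We obtain

$$f_{n+1}(x)-f_n(x)\ge\frac12\sum_j\log\omega_j-\frac{Md^{3/2}}N.$$

On the other hand, $(N+1)/(n+1)\le N/n$, so

$$\begin{aligned}F_{n+1}(x)-F_n(x)&\le\frac12\sum_j\log\omega_j+\frac12\sum_{j=0}^{d-1}\log\frac{N+1-j}N\\&\le\frac12\sum_j\log\omega_j-\frac{d(d-3)}{4N}.\end{aligned}$$

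By (7), the two increments differ by at most $M/N$. This is impossible for large $d$, and the proof is complete. ∎

### Proof of Theorem 2.2

The bounds $1/y\le(\log\Gamma)''(y)\le1/(y-1)$ for $y>1$ give

$$\frac q2\log\Big(1+\frac n{m+d+1}\Big)\le G_n\le\sum_{j=0}^{d-1}\int_0^{j/2}\log\Big(1+\frac n{m+2z}\Big)dz\le\frac q2\log\Big(1+\frac nm\Big).\tag{14}$$

The integrand exceeds $\log(1+n/(m+d+1))$ by at most $\log((d+1)/(2z))$. Integrating shows that $G_n$ is within $d^2$ of its lower bound.

(a) Write $n=xm$ with $x\ge1$. By (2) and (14), with high probability

$$\log\frac{E_A}{E_D}=\frac N2J(B+S)-\frac q2\log x+O(d^2).$$

By Lemma 1 and (5), with high probability the first term is at most $Md^2$ on $\mathcal S_0$ and at least $cn\varepsilon=cxd^2$ on $\mathcal S_\varepsilon$. The sign is therefore correct in both cases, uniformly over all $x$ above a large constant.

(b) For $n\ge d^2$, the same formulas give, with high probability,

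$$\log\frac{E_A}{E_D}=\frac N2J(\beta I+S)-\frac q2\log(nd)+O(d^2).$$

The difference of the BICs is $\frac n2J(S)-\frac q2\log n$. By (5),

$$|J(\Sigma+\beta I/n)-J(\Sigma)|=O\big(n^{-1}\sqrt{dJ(\Sigma)}\big).$$

Lemma 1 then shows that the first term of either criterion is $(1+o_p(1))\,nJ(\Sigma)/2+O_p(d^2)$ on $\mathcal S_0\cup\mathcal S_\varepsilon$. Both criteria are thus correct on $\mathcal S_0$ with high probability.

The class $\mathcal S_\varepsilon$ contains a matrix with $J(\Sigma)=2\varepsilon$. So the risk of the evidence tends to 0 when $n\varepsilon/(\frac q2\log(nd))$ stays above a constant greater than 1. It tends to 1 when this ratio stays below a constant less than 1. The ratio increases in $n$ and crosses 1 at $n=(3+o(1))d^2\log d/(4\varepsilon)$. Replacing $\log(nd)$ by $\log n$ gives the result for BIC. ∎

### Proof of Theorem 3.1

By (14),

$$\frac q2\log\Big(1+\frac nm\Big)\le p_n\le\frac q2\log\Big(1+\frac nm\Big)+\frac{qn(d+1)}{2m^2}.\tag{15}$$

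(a) Put $n_1=\lceil d^2/(100\varepsilon)\rceil$, and suppose that $r_{n_1}\le\delta$ and $r_{2n_1}\le\delta$ along a sequence $d\to\infty$. At these two sample sizes, for $J(\Sigma)\le2\varepsilon$, Lemma 1 with $B=0$ gives

$$\frac n2J(S)=\frac{d^2}4+\frac n2J(\Sigma)+o_p(d^2).$$

Taking $\Sigma=I$ in (3) forces $p_{n_1}\ge(1-o(1))d^2/4$. Taking $J(\Sigma)=2\varepsilon$ forces $p_{2n_1}\le(1.08+o(1))d^2/4$.

By (15), the second bound gives $\log(1+2n_1/m)\le1.08+o(1)$. In particular $m\ge cn_1$, so the last term of (15) is $o(d^2)$. The first bound then gives $\log(1+n_1/m)\ge1-o(1)$. These conclusions are incompatible, because $\log(2e-1)>1.4$.

(b) Put $t=n/N$ and $w=n/(n+m)\ge t$. Use Lemma 3 with $\delta'=\delta/4$. Assume $n\ge M_1d/\varepsilon$, where $M_1$ will be chosen large after $L$.

First let $\Sigma\in\mathcal S_\varepsilon$. The function $J_R$ is nondecreasing on $[0,1]$, so (3) and (15) give

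$$\log\frac{E_A}{E_D}\ge\frac N2J_R(t)-\frac{qn}{2m}\Big(1+\frac{d+1}m\Big).\tag{16}$$

Since $\varphi(z)\ge z^2/(2+2\max(z,0))$,

$$\frac N2J_R(t)\ge\frac{nV}{4(N+n\|R\|)}.$$

With high probability, $\|R\|$ is bounded by a constant depending only on $\kappa$. Also $d+1\le\min(n,m)$. The right side of (16) is therefore positive whenever $V>2q(1+M_2n/m)$, for some $M_2=M_2(\kappa)$.

Choose $L=\max(1,M_2/c_0)$. Then this threshold is at most $2q+c_0n\varepsilon$. Lemma 3 gives $V\ge2q+2c_0n\varepsilon-M_0d$, which exceeds the threshold for large $M_1$. The error probability is at most $\delta'+o(1)$.

Now let $\Sigma\in\mathcal S_0$. For large $M_1$, we have $\|R-I\|\le1/8$ with high probability, and

$$Nw=n+w(d+1)\le n(1+w/16).$$

Also $w\ge\min\{1/2,\,M_1/(4Ld)\}$. For large $M_1$ and $d$, Lemma 3 therefore gives $V\le2q(1+w/16)$ with probability at least $1-\delta'$. On these events, the bound $\varphi(z)\le z^2/(2-2|z|)$ for $|z|<1$ yields

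$$\frac N2J_R(w)\le\frac{qw}2\,\frac{(1+w/16)^2}{1-w/8}<\frac q2\Big(w+\frac{w^2}2\Big)\le-\frac q2\log(1-w)\le p_n.$$

So $D$ is selected, and $r_n\le2\delta'+o(1)\le\delta$. ∎

### Proof of Theorem 3.2

Given $\eta$, the prior (4) is $W_d(\alpha,\operatorname{diag}(b))$ with $b_j=\alpha/\eta_j$. Integrate (1) against $\prod_jdb_j/b_j$ and substitute $U_j=s_j/(b_j+s_j)$. Dividing by $E_D=\pi^{-nd/2}\prod_j\Gamma(n/2)s_j^{-n/2}$ gives

$$\frac{E_A}{E_D}=\frac{\Gamma_d(N/2)\,\Gamma(\alpha)^d}{\Gamma_d(\alpha)\,\Gamma(N/2)^d}\;\mathbb E_U\,\big|I+\operatorname{diag}(U)(R-I)\big|^{-N/2},\tag{17}$$

where the $U_j$ are independent $\operatorname{Beta}(n/2,\alpha)$ variables with mean $t=n/N$.

The determinant is positive and is affine in each $U_j$, so its expectation is $|I+t(R-I)|$. By Jensen's inequality, the logarithm of the expectation in (17) is at least $\frac N2J_R(t)$. The logarithm of the gamma factor is

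$$-\sum_{j=0}^{d-1}\int_0^{j/2}\!\!\int_\alpha^{N/2}(\log\Gamma)''(x-z)\,dx\,dz\ge-\frac q2\log\Big(1+\frac nm\Big).$$

Thus (16) holds here too. As in the preceding proof, the error probability on $\mathcal S_\varepsilon$ is at most $\delta'+o(1)$ for $n\ge M_1d/\varepsilon$, where $\delta'=\delta/4$.

For the error on $\mathcal S_0$, write each data column in polar coordinates. Integrating the likelihood over the scales with Haar measure is the same, up to a factor common to both models, as integrating out the column lengths. Hence (17) is the likelihood ratio of the normalized columns for the mixture $\Sigma=W^{-1}$ against $\Sigma=I$. Comparing it with 1 minimizes the sum of the two errors for this pair of hypotheses, among tests based on those columns. Its error on $\mathcal S_0$ is therefore at most the sum of the errors of the test $V>2q+M_0d$.

The matrix $W$ is distributed as the sample covariance of $2\alpha=m+d+1$ standard Gaussian vectors. So $\|W-I\|=o_p(1)$. By the moment calculation in Lemma 1, both $\|W-I\|_F^2$ and $\|\operatorname{off}W\|_F^2$ equal $(1+o_p(1))d^2/(2\alpha)$. The identity

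$$W^{-1}=I-(W-I)+(W-I)^2W^{-1}$$

and (5) then show that $W^{-1}\in\mathcal S$ and $J(W^{-1})\ge c\varepsilon/L$ with high probability. For large $M_1$, Lemma 3 bounds the sum of the errors of the comparison test by $2\delta'+o(1)$. Altogether, $r_n\le3\delta'+o(1)\le\delta$.

For the lower bound, put $\theta=3\sqrt\varepsilon$ and $\Sigma_v=I+\theta vv^\top/d$, with $v$ uniform on $\{-1,1\}^d$. For small $\varepsilon_0$ and large $d$, these matrices belong to $\mathcal S_\varepsilon$, since

$$J(\Sigma_v)=d\log(1+\theta/d)-\log(1+\theta)\ge2\varepsilon.$$

Let $v'$ be an independent copy of $v$. When $18n\varepsilon<d$, the second moment under $\Sigma=I$ of the likelihood ratio of this mixture is

$$\mathbb E\Big(1-\frac{\theta^2\langle v,v'\rangle^2}{d^2}\Big)^{-n/2}\le\mathbb E\exp\frac{n\theta^2\langle v,v'\rangle^2}{d^2}\le\Big(1-\frac{18n\varepsilon}d\Big)^{-1/2}.$$

If $n\le cd/\varepsilon$ with $c$ small, the mixture is thus at total variation distance less than $1-\delta$ from the law under $I$. Every rule then has $r_n>\delta$. ∎
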